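\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\title{\bf Semi-log-convexity and sharp $L^1$-regularization\\ for independent ${\rm M}/{\rm M}/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\I{\mathcal{I}}
\def\d{\textup{d}}
\def\1{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We introduce a matrix form of semi-log-convexity on $\Z_+^d$ and prove that it implies a deviation inequality under product Poisson laws. This is a discrete counterpart of the Gaussian theorem of Eldan--Lee and Lehec. We use it to determine Talagrand's $L^1$-regularization effect for finite or countable systems of independent ${\rm M}/{\rm M}/\infty$ queues with a common service rate. For $d$ identical queues, at a fixed time and traffic intensity, the best factor gained over Markov's inequality at all levels above $\eta\geq3$ has order $\min\{1,\sqrt{\log\log(d\eta)/\log\eta}\}$, uniformly in $d$. A system with traffic intensities $\rho_i$ regularizes $L^1$ if and only if $\sum_i e^{-s\rho_i}<\infty$ for some $s>0$. In that case we find the exact asymptotic constant, which depends neither on the intensities nor on the number of queues.
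\end{abstract}

\section{Introduction and main results}

Write $\Z_+=\{0,1,2,\dots\}$. We study systems of independent ${\rm M}/{\rm M}/\infty$ queues indexed by a non-empty finite or countable set $\I$. Every queue has service rate $\mu>0$, and the $i$-th queue has arrival rate $\mu\rho_i$, where $\rho_i>0$ is its traffic intensity. The generator is
$$
\mathcal{M}f(x)=\mu\sum_{i\in\I}\big\{\rho_i[f(x+e_i)-f(x)]+x_i[f(x-e_i)-f(x)]\big\},\quad x\in\Z_+^{\I},
$$
where the $e_i$ are the unit vectors. The corresponding product semigroup $(A_t)_{t\ge0}$ is reversible with respect to
$$
\Pi=\bigotimes_{i\in\I}\pi_{\rho_i},\qquad \pi_\rho(n)=e^{-\rho}\frac{\rho^n}{n!}.
$$
Throughout, $p=e^{-\mu t}$ and $q=1-p$. A \emph{density} is a non-negative function of $\Pi$-integral one. The letters $c,C$ denote positive universal constants, which may change from line to line.

For $t>0$ and $\eta\geq e$, put
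$$
\Psi_t(\eta)=\sup\big\{\theta\,\Pi(A_tf>\theta):\ \theta\geq\eta,\ f\text{ is a density}\big\}.
$$
Markov's inequality gives $\Psi_t\le1$. We say that $A_t$ \emph{regularizes} $L^1$ if $\Psi_t(\eta)\to0$ as $\eta\to\infty$.

Talagrand \cite{Tala} conjectured that on the Boolean cube the analogous quantity is $O(1/\sqrt{\log\eta})$, uniformly in the dimension. The Gaussian version was first studied in \cite{BBBOW}, and was settled by Eldan and Lee \cite{EL} and Lehec \cite{Lehec} in two steps. First, the Ornstein--Uhlenbeck semigroup maps densities to semi-log-convex functions, that is, functions $g$ with ${\rm Hess}\log g\geq-\beta\,{\rm Id}$. Second, \emph{every} semi-log-convex density satisfies the conjectured deviation inequality. The Boolean conjecture was proved by Lu, Guo and Fang \cite{LGF}, after work of Y.~Chen \cite{Chen} and Xiang and Zhang \cite{XZ}. Shaposhnikov \cite{Sha} then gave short martingale proofs in both settings, and Marsh \cite{Marsh} treated tensor powers of irreducible chains on a finite state space.

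The ${\rm M}/{\rm M}/\infty$ queue is not covered by these results: its state space is infinite and it is not hypercontractive. Gozlan, Li, Madiman, Roberto and Samson \cite[Section 3]{GLMRS} examined the two Gaussian steps for a single queue. With $\Delta_{\rm d}h(n)=h(n+1)+h(n-1)-2h(n)$, they proved an estimate of the form
\begin{equation}\label{scalar}
\Delta_{\rm d}[\log A_tf](n)\geq-\beta_t,\quad n\geq1.
\end{equation}
H.~Chen and H.~Li \cite{CL} took up the question of improving $\beta_t$; see Remark \ref{rem-CL}. However, it is also shown in \cite{GLMRS} that the second step fails for this notion of semi-log-convexity. A direct one-dimensional computation is used there instead, and gives $\Psi_t(\eta)=O(\sqrt{\log\log\eta/\log\eta})$ for one queue with $\rho=1$. The case of several queues is listed there as unknown.

We show that both steps hold in every dimension for a suitable notion of semi-log-convexity. Let $\I=\{1,\dots,d\}$ and define
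$$
T_i^+g(x)=g(x+e_i),\qquad T_i^-g(x)=\frac{x_i}{\rho_i}\,g(x-e_i),
$$
where functions are extended by zero outside $\Z_+^d$. These operators are formally adjoint in $L^2(\Pi)$. We call $g:\Z_+^d\to(0,\infty)$ \emph{$\beta$-semi-log-convex} if, for both choices of the sign,
\begin{equation}\label{slc}
\sum_{i,j=1}^d a_ia_j\Big(T_i^\pm T_j^\pm g-\frac{T_i^\pm g\;T_j^\pm g}{g}\Big)\geq-\beta\sum_{i=1}^d\frac{a_i^2}{\rho_i}\,T_i^\pm g
\quad\text{on }\Z_+^d,\quad a\in\R^d.
\end{equation}
When $d=1$, the inequality with the plus sign reads
\begin{equation}\label{slc-one}
\Delta_{\rm d}[\log g](n)\geq-\log\Big(1+\frac{\beta g(n)}{\rho_1\, g(n+1)}\Big),\quad n\geq1.
\end{equation}
Unlike \eqref{scalar}, it allows little concavity at points where $g$ grows quickly.

\begin{theorem}\label{thm-slc}
Let $\I=\{1,\dots,d\}$ and $t>0$. For every density $f$, the function $A_tf$ satisfies \eqref{slc} with $\beta=p/q$ for the plus sign and with $\beta=1/q$ for the minus sign. Neither constant can be lowered. In particular, $A_tf$ is $q^{-1}$-semi-log-convex.
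\end{theorem}

The size of the system enters the deviation inequality through the single quantity
$$
\Lambda(\eta)=\inf\Big\{s>0:\ \sum_{i\in\I}e^{-s\rho_i}\leq\frac1\eta\Big\}\in(0,\infty].
$$
For $d$ queues of the same intensity $\rho$, it equals $\rho^{-1}\log(d\eta)$.

\begin{theorem}\label{thm-dev}
Let $\I=\{1,\dots,d\}$ and $\beta\geq1$. Every $\beta$-semi-log-convex density $g$ satisfies
$$
\Pi(g>\eta)\leq\frac{C}{\eta}\sqrt{\frac{\beta\log[\beta(e+\Lambda(\eta))]}{\log\eta}},\quad\eta\geq e.
$$
\end{theorem}

The next theorem shows that $\Lambda$ also governs $\Psi_t$ from below. Set $\rho_*=\inf_i\rho_i$ and
$$
R(\eta)=\min\bigg\{1,\sqrt{\frac{\log(e+\Lambda(\eta))}{\log\eta}}\bigg\}.
$$

\begin{theorem}\label{thm-order}
For every finite or countable system, every $t>0$ and every $\eta\geq e$,
\begin{equation}\label{order}
\frac{c}{\sqrt{\log(e+\rho_*)}}\,R(\eta)\leq\Psi_t(\eta)\leq C\sqrt{\frac{\log(e/q)}{q}}\,R(\eta).
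\end{equation}
In particular, for $d$ queues of the same intensity $\rho$,
$$
\Psi_t(\eta)\asymp\min\bigg\{1,\sqrt{\frac{\log\log(d\eta)}{\log\eta}}\bigg\},\quad d\geq1,\ \eta\geq3,
$$
with constants depending only on $\rho$ and $\mu t$.
\end{theorem}

For a fixed system we obtain a dichotomy, with the exact constant.

\begin{theorem}\label{thm-sharp}
Fix a finite or countable system and $t>0$. If $\sum_ie^{-s\rho_i}<\infty$ for some $s>0$, then
\begin{equation}\label{sharp}
\lim_{\eta\to\infty}\sqrt{\frac{\log\eta}{\log\log\eta}}\;\Psi_t(\eta)=\frac{1}{\sqrt{2\pi(1-e^{-\mu t})}}.
\end{equation}
Otherwise $\inf_\eta\Psi_t(\eta)>0$, and $A_t$ does not regularize $L^1$.
\end{theorem}

\begin{remark}
(1) For identical queues of fixed intensity, the one-dimensional order persists as long as $\log d$ is at most a fixed power of $\log\eta$. If $d$ and $\eta$ vary together, $\Psi_t(\eta)$ tends to zero exactly when $\log\log(d\eta)=o(\log\eta)$. The infinite system with $\rho_i=[\log(i+1)]^\alpha$, $i\geq1$, regularizes $L^1$ if and only if $\alpha\geq1$.

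(2) If $\rho_i\geq\log(d\eta)$ for all $i$, then $\Lambda(\eta)\leq1$, and Theorem \ref{thm-dev} gives the Gaussian rate $1/(\eta\sqrt{\log\eta})$.

(3) By Theorems \ref{thm-slc} and \ref{thm-order}, the rate in Theorem \ref{thm-dev} is optimal for fixed $\beta>1$ and bounded $\rho_*$. We do not claim that the prefactors in \eqref{order} have the best behavior as $t\to0$ or $\rho_*\to\infty$.
\end{remark}

The proof of Theorem \ref{thm-dev} uses an idea of Shaposhnikov \cite{Sha}: pair the level set with a stopped martingale, and compare two integrations by parts across its boundary. His proofs use the explicit kernel and no convexity. Here we need a second moment estimate that follows from \eqref{slc} alone (Lemma \ref{lem-var}), and a majorant of $g$ that controls the otherwise unbounded jumps of the martingale (Lemma \ref{lem-maj}). The four theorems are proved in order in Sections 2--5.

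\section{Proof of Theorem \ref{thm-slc}}

We first record what \eqref{slc} says about one coordinate. Take $a=e_i$, freeze the other coordinates and write $g(n)$ for the value at $x_i=n$. The plus sign gives
\begin{equation}\label{one-plus}
\frac{g(n+1)}{g(n)}-\frac{g(n+2)}{g(n+1)}\leq\frac{\beta}{\rho_i},\quad n\geq0.
\end{equation}
With $y_n=ng(n-1)/g(n)$ and $y_0=0$, the minus sign gives $y_n-y_{n-1}\leq\beta$. Hence $y_n\le\beta n$, that is,
\begin{equation}\label{one-minus}
g(n-1)\leq\beta g(n),\quad n\geq1.
\end{equation}

The \emph{$p$-thinning} of a random vector $Y\in\Z_+^d$ is a vector whose coordinates, given $Y$, are independent with binomial laws $\mathcal{B}(Y_i,p)$. By Mehler's formula (see \cite{Chafai}), a queue of intensity $\rho$ started at $k$ has law
\begin{equation}\label{mehler}
G_k=\mathcal{B}(k,p)*\pi_{\rho q}
\end{equation}
at time $t$. By reversibility, if the system starts with law $f\Pi$, then its law at time $t$ is $(A_tf)\Pi$.

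As in the Gaussian case, the proof identifies \eqref{slc} with the positivity of a conditional variance.

\begin{proof}[Proof of Theorem \ref{thm-slc}]
Let $g=A_tf$ and let $Y$ have law $f\Pi$. The probability $g\Pi$ charges every point, so $0<g<\infty$. For each sign we construct a pair $(X,W)$ in which $X$ has law $g\Pi$.

For the minus sign, let $W$ have law $\bigotimes_i\pi_{q\rho_i}$ and let $X$ be the sum of $W$ and an independent $p$-thinning of $Y$. Then
$$
w_i\P(X=x,W=w)=q\rho_i\,\P(X=x-e_i,W=w-e_i).
$$
For the plus sign, let $Y'$ be the sum of $Y$ and an independent vector with law $\bigotimes_i\pi_{q\rho_i/p}$. Let $X$ be the $p$-thinning of $Y'$ and let $W=Y'-X$. Then $X$ again has law $g\Pi$, and the formula for binomial probabilities gives
$$
w_i\P(X=x,W=w)=\frac qp(x_i+1)\,\P(X=x+e_i,W=w-e_i).
$$
Put $F_w(x)=\P(X=x,W=w)/\Pi(x)$, $\beta_+=p/q$ and $\beta_-=1/q$. Both identities take the form $w_iF_w=\beta_\pm^{-1}\rho_iT_i^\pm F_{w-e_i}$. Applying this once or twice and summing over $w$, we get
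$$
\E[W_i\mid X]=\frac{\rho_i}{\beta_\pm}\frac{T_i^\pm g}{g}(X),\qquad
\E[W_i(W_j-\delta_{ij})\mid X]=\frac{\rho_i\rho_j}{\beta_\pm^2}\frac{T_i^\pm T_j^\pm g}{g}(X).
$$
Therefore, with the right-hand side evaluated at $x$,
$$
g(x)\,{\rm Var}\Big(\beta_\pm\sum_i\frac{a_iW_i}{\rho_i}\,\Big|\,X=x\Big)
=\sum_{i,j}a_ia_j\Big(T_i^\pm T_j^\pm g-\frac{T_i^\pm g\,T_j^\pm g}{g}\Big)+\beta_\pm\sum_i\frac{a_i^2}{\rho_i}T_i^\pm g.
$$
This proves \eqref{slc}.

For optimality, write $\rho=\rho_1$ and take $f=\1_{\{x_1=k\}}/\pi_\rho(k)$, so that $g=G_k/\pi_\rho$ as a function of $x_1$. By \eqref{mehler},
\begin{equation}\label{example}
\frac{g(1)}{g(0)}=\frac{kp+\rho q^2}{\rho q},\qquad
\frac{g(0)g(2)}{g(1)^2}=1-\frac{kp^2}{(kp+\rho q^2)^2}.
\end{equation}
Letting $k\to\infty$ in \eqref{one-plus} with $n=0$ forces $\beta\geq p/q$. Taking $k=0$ in \eqref{one-minus} forces $\beta\geq1/q$.
\end{proof}

\begin{remark}\label{rem-CL}
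For one queue, Theorem \ref{thm-slc}, \eqref{slc-one} and \eqref{one-minus} give \eqref{scalar} with $\beta_t=\log(1+p/(\rho q^2))$, which vanishes as $t\to\infty$. The stronger lower bound $\log(1-p^2/(p+\rho q^2)^2)$ stated in \cite[Theorem 1.1]{CL} needs a restriction: by \eqref{example} with $k=2$, it fails at $n=1$ when $\rho q^2>\sqrt2\,p$. That bound is not used in this paper.
\end{remark}

\section{Proof of Theorem \ref{thm-dev}}

We realize $\Pi$ by a Poisson process. Put $\tau=\rho_1+\dots+\rho_d$ and divide $(0,\tau)$ into consecutive intervals $I_1,\dots,I_d$ of lengths $\rho_1,\dots,\rho_d$. Let $\omega$ be a Poisson point process of unit intensity on $(0,\tau)$, viewed as a finite set. The vector $X=X(\omega)$ with coordinates $X_i=|\omega\cap I_i|$ has law $\Pi$. Integrals in $r$ and $s$ are over $(0,\tau)$ unless indicated otherwise, and $\omega\pm s$ is $\omega$ with the point $s$ added or removed. Mecke's formula \cite[Chapter 4]{LP} states that, for $F\geq0$,
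$$
\E\sum_{s\in\omega}F(s,\omega)=\E\int F(s,\omega+s)\,\d s.
$$
Applied twice, it gives the corresponding formula for sums over ordered pairs of distinct points.

A measurable process $u_s(\omega)$ is \emph{predictable} if it depends on $\omega$ only through $\omega\cap(0,s)$. We use two standard facts about bounded predictable processes; see \cite{Bre}. First, $\sum_{s\in\omega}u_s-\int u_s\,\d s$ has second moment $\E\int u_s^2\,\d s$. Second, if $\kappa$ is positive, then
\begin{equation}\label{doleans}
\E\,\mathcal{Z}(\kappa)\leq1,\qquad\text{where }\ \mathcal{Z}(\kappa)=\Big(\prod_{s\in\omega}\kappa_s\Big)\exp\Big(-\int(\kappa_s-1)\,\d s\Big).
\end{equation}

In the three lemmas below, $\beta\geq1$ and $g$ is a $\beta$-semi-log-convex density such that $g\Pi$ has finite moments of all orders. We fix $\eta\geq e$ and any number $\Lambda$ with $\sum_ie^{-\Lambda\rho_i}\leq1/\eta$. We write $G(\omega)=g(X(\omega))$ and $\varphi=\1_{\{G>\eta\}}$, and set
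\begin{equation}\label{param}
L=\log\eta,\quad \ell=\log[32\beta(\Lambda+2)],\quad \gamma=\frac{\log\cosh(\ell/2)}{\ell^2},\quad K=\frac L2+\log L+\frac\ell2.
\end{equation}
Since $\ell\geq1$, convexity gives $\log\cosh(\ell/2)\geq\ell\log\cosh(1/2)\geq\ell/9$. Thus
\begin{equation}\label{gamma}
\frac1{9\ell}\leq\gamma\leq\min\Big\{\frac18,\frac1{2\ell}\Big\}.
\end{equation}
Given bounded non-negative predictable processes $u$ and $v$, define
\begin{align*}
M&=\sum_{s\in\omega}(u_s-v_s)-\int(u_s-v_s)\,\d s,\\
J_+&=\E\Big[G(\omega)\sum_{s\in\omega}u_s\big(\varphi(\omega)-\varphi(\omega-s)\big)\Big],\\
J_-&=\E\Big[G(\omega)\int v_s\big(\varphi(\omega)-\varphi(\omega+s)\big)\,\d s\Big].
\end{align*}

The first inequality of the next lemma is the Poisson analogue of \cite[(2)]{Sha}. The second moment identities in its proof are of the same kind as the variance formulas for innovations of point processes in \cite{BMP}.

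\begin{lemma}\label{lem-var}
Suppose that $\sum_{s\in\omega}u_s^2\leq V_+$ and $\int v_s^2\,\d s\leq V_-$ for every $\omega$, where $V_\pm$ are constants. Then
$$
\eta\,\E[\varphi M]\leq J_++J_-,\qquad J_+\leq\sqrt{(1+\beta)V_+},\qquad J_-\leq\sqrt{\beta V_-}.
$$
\end{lemma}

\begin{proof}
(1) For any two configurations, $(G(\omega)-\eta)(\varphi(\omega)-\varphi(\omega'))\geq0$. So replacing the factor $G(\omega)$ by $\eta$ cannot increase $J_++J_-$. By Mecke's formula, the result of this replacement is $\eta\,\E[\varphi M]$.

In the remaining steps, all terms linear in $G$ are integrable by Mecke's formula and the moment assumption. The terms with $G$ in the denominator are then integrable by \eqref{slc}. Write $u_s^r=u_s(\omega+r)$. Predictability gives $u_s^r=u_s$ when $r\geq s$, so
\begin{equation}\label{triangular}
(u_s^r-u_s)(u_r^s-u_r)=0\quad\text{for all }r,s.
\end{equation}
The same holds for $v$.

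(2) Put $U=\sum_{s\in\omega}u_s$ and $H=\int u_sG(\omega+s)\,\d s$. Mecke's formula gives $J_+=\E[\varphi(GU-H)]$ and
\begin{align*}
\E[GU^2]&=\E\Big[G\sum_{s\in\omega}u_s^2\Big]+\E\iint u_s^ru_r^s\,G(\omega+r+s)\,\d r\,\d s,\\
2\E[UH]&=\E\iint(u_su_r^s+u_ru_s^r)\,G(\omega+r+s)\,\d r\,\d s.
\end{align*}
By \eqref{triangular},
$$
\E\frac{(GU-H)^2}{G}=\E\Big[G\sum_{s\in\omega}u_s^2\Big]+\E\Big[\frac{H^2}{G}-\iint u_ru_s\,G(\omega+r+s)\,\d r\,\d s\Big].
$$
Let $a_i=\int_{I_i}u_s\,\d s$. Then $H=\sum_ia_iT_i^+g(X)$, and the last double integral equals $\sum_{i,j}a_ia_jT_i^+T_j^+g(X)$. Since $a_i^2\leq\rho_i\int_{I_i}u_s^2\,\d s$, inequality \eqref{slc} bounds the last expectation by
$$
\beta\,\E\int u_s^2\,G(\omega+s)\,\d s=\beta\,\E\Big[G\sum_{s\in\omega}u_s^2\Big].
$$
As $\E G=1$, we obtain $\E[(GU-H)^2/G]\leq(1+\beta)V_+$. The Cauchy--Schwarz inequality gives the bound on $J_+$.

(3) Put
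$$
U'=\int v_s\,\d s,\quad H'=\sum_{s\in\omega}v_sG(\omega-s),\quad H''=\sum_{r,s\in\omega,\ r\neq s}v_rv_sG(\omega-r-s).
$$
Mecke's formula gives $J_-=\E[\varphi(GU'-H')]$ and
$$
\E[G(U')^2-2U'H'+H'']=\E\Big[G\iint(v_s^r-v_s)(v_r^s-v_r)\,\d r\,\d s\Big]=0.
$$
Hence $\E[(GU'-H')^2/G]=\E[(H')^2/G-H'']$. For each $i$ with $X_i\geq1$, let
$$
b_i=\sum_{s\in\omega\cap I_i}v_s,\qquad c_i=\sum_{s\in\omega\cap I_i}v_s^2,\qquad a_i=\frac{\rho_ib_i}{X_i}.
$$
Set $a_i=0$ for the other indices, and omit them from the sums below. Then $H'=\sum_ia_iT_i^-g(X)$ and
$$
\sum_{i,j}a_ia_jT_i^-T_j^-g(X)-H''=\sum_i\Big(c_i-\frac{b_i^2}{X_i}\Big)g(X-2e_i).
$$
Since $c_i\geq b_i^2/X_i$, it follows from \eqref{slc} and \eqref{one-minus} that
$$
\frac{(H')^2}{G}-H''\leq\beta\sum_i\frac{b_i^2}{X_i}g(X-e_i)+\beta\sum_i\Big(c_i-\frac{b_i^2}{X_i}\Big)g(X-e_i)
=\beta\sum_{s\in\omega}v_s^2G(\omega-s).
$$
The right-hand side has expectation $\beta\,\E[G\int v_s^2\,\d s]\leq\beta V_-$. We conclude by the Cauchy--Schwarz inequality.
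\end{proof}

The ratios $g(x+e_i)/g(x)$ may be arbitrarily large. On a large box, however, $g/2$ lies below a density with bounded ratios.

\begin{lemma}\label{lem-maj}
There are a set $B\subset\Z_+^d$ with $\Pi(B^c)\leq\eta^{-4}$ and a bounded density $h\geq1/2$ such that $h\geq g/2$ on $B$ and
$$
h(x+e_i)\leq e^\ell h(x),\quad x\in\Z_+^d,\ 1\leq i\leq d.
$$
\end{lemma}

\begin{proof}
Let $\sigma=4\Lambda+8$, so that $e^\ell=8\beta\sigma$, and let $k_i=\lceil\sigma\rho_i\rceil$. Since $\Lambda\rho_i\geq L\geq1$, we have $k_i\leq2\sigma\rho_i$. Put $B=\{x:x_i<k_i\text{ for all }i\}$. Chernoff's bound and $\sigma\geq e^2$ give
$$
\Pi(B^c)\leq\sum_i\Big(\frac{e\rho_i}{k_i}\Big)^{k_i}\leq\sum_ie^{-4\Lambda\rho_i}\leq\eta^{-4}.
$$
Let $S_i$ be the positive linear operator that acts on the $i$-th coordinate by
$$
S_i\psi(n)=\1_{\{n<k_i\}}\big[\psi(n)+(4\sigma)^{n-k_i}\psi(k_i)\big].
$$
For $n<k_i$ we have $\pi_{\rho_i}(n)\leq(2\sigma)^{k_i-n}\pi_{\rho_i}(k_i)$. Hence $\sum_{n<k_i}(4\sigma)^{n-k_i}\pi_{\rho_i}(n)\leq\pi_{\rho_i}(k_i)$, and $S_i$ does not increase the integral of a non-negative function.

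Freeze all coordinates except the $i$-th. We claim that
\begin{equation}\label{alternative}
g(n+1)\leq e^\ell g(n)+(4\sigma)^{n+1-k_i}g(k_i),\quad 0\le n<k_i.
\end{equation}
Indeed, if $g(n+1)>e^\ell g(n)$, then \eqref{one-plus} gives
$$
\frac{g(j+1)}{g(j)}\geq e^\ell-\frac{\beta k_i}{\rho_i}\geq4\sigma,\quad n\leq j<k_i,
$$
so $g(n+1)$ is at most the second term in \eqref{alternative}.

Since $8\sigma\leq e^\ell$, inequality \eqref{alternative} implies $S_ig(n+1)\leq e^\ell S_ig(n)$ when $n+1<k_i$. This is trivial when $n+1\geq k_i$. Thus $T_i^+S_ig\leq e^\ell S_ig$. For $j\neq i$, the operator $S_j$ is positive and commutes with $S_i$ and $T_i^+$. So $\tilde h=S_1\cdots S_dg$ satisfies $T_i^+\tilde h\leq e^\ell\tilde h$ for every $i$. It is finitely supported, it is at least $g$ on $B$, and its integral is at most one. The function $h=\frac12\tilde h+1-\frac12\int\tilde h\,\d\Pi$ has all the required properties.
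\end{proof}

We now build $u$ and $v$ from the Poisson analogue of F\"ollmer's drift for $h$, as used by Klartag and Lehec \cite{KL}; see also \cite{BDM}.

\begin{lemma}\label{lem-mart}
Suppose that $\ell\leq L$. There are predictable processes $0\leq u\leq\ell$ and $0\leq v\leq1$ such that
\begin{equation}\label{budget}
\gamma\sum_{s\in\omega}u_s^2+\frac18\int v_s^2\,\d s\leq K\quad\text{for every }\omega,
\end{equation}
and
\begin{equation}\label{detect}
(L-\log2)\,\eta\,\Pi(g>\eta)\leq\eta\,\E[\varphi M]+6.
\end{equation}
\end{lemma}

\begin{proof}
(1) Take $h$ and $B$ from Lemma \ref{lem-maj}. Define $h_s(x)=\E\, h\big(x+X(\omega\cap(s,\tau))\big)$ and
$$
\lambda_s(\omega)=\frac{T_i^+h_s}{h_s}\big(X(\omega\cap(0,s))\big),\quad s\in I_i.
$$
This process is predictable, with values in $(0,e^\ell]$. We have $h_0(0)=1$, $h_\tau=h$ and $\partial_sh_s=h_s-T_i^+h_s$ inside $I_i$. So $s\mapsto\log h_s(X(\omega\cap(0,s]))$ jumps by $\log\lambda_s$ at the points of $\omega$, and has derivative $1-\lambda_s$ between them. It follows that $h(X)=\mathcal{Z}(\lambda)$.

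Put $\bar u=(\log\lambda)_+$, $\bar v=(1-\lambda)_+$, $K_0=L/2+\log L$ and
$$
Q_s=\gamma\sum_{r\in\omega,\ r<s}\bar u_r^2+\frac18\int_0^s\bar v_r^2\,\d r,\qquad\chi_s=\1_{\{Q_s\leq K_0\}}.
$$
Let $u=\chi\bar u$ and $v=\chi\bar v$. The process $Q$ is non-decreasing and its jumps are at most $\gamma\ell^2\leq\ell/2$. This gives \eqref{budget}.

(2) Since $\log\lambda\leq\bar u-\bar v\leq\lambda-1$, we have $M\geq\log\mathcal{Z}(\lambda^\chi)$. Also $\mathcal{Z}(\lambda)=\mathcal{Z}(\lambda^\chi)\mathcal{Z}(\lambda^{1-\chi})$. Hence, by \eqref{doleans},
\begin{equation}\label{M-lower}
M\geq\log h(X)\ \text{ on }\{Q_\tau\leq K_0\},\qquad \E[h(X)e^{-M}]\leq1.
\end{equation}
Next, the process $\kappa=\sqrt\lambda\,e^{\gamma\bar u^2}$ satisfies
$$
\kappa\leq\frac{1+\lambda}{2}-\frac{\bar v^2}{8}.
$$
For $\lambda<1$ this is $(1-\sqrt\lambda)^2/2\geq(1-\lambda)^2/8$. For $\lambda\geq1$ it is $\gamma\bar u^2\leq\log\cosh(\bar u/2)$, which holds because $\bar u\leq\ell$ and $y^{-2}\log\cosh y$ decreases on $(0,\infty)$. Consequently $\sqrt{h(X)}\,e^{Q_\tau}\leq\mathcal{Z}(\kappa)$, and \eqref{doleans} gives
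\begin{equation}\label{stopped}
\P\big(h(X)\geq\eta/2,\ Q_\tau>K_0\big)\leq\sqrt{2/\eta}\;e^{-K_0}=\frac{\sqrt2}{\eta L}.
\end{equation}

(3) On the event $D=\{G>\eta,\ X\in B\}$ we have $h(X)\geq\eta/2$. By \eqref{M-lower},
$$
\E[\varphi M]\geq(L-\log2)\,\P(D,\,Q_\tau\leq K_0)-\E[\1_DM_-]-\E[\1_{\{X\notin B\}}|M|],
$$
where $M_-=\max\{-M,0\}$. By \eqref{stopped}, the probability on the right is at least $\Pi(g>\eta)-\eta^{-4}-\sqrt2/(\eta L)$. Since $M_-\leq e^{-M}$, \eqref{M-lower} gives $\E[\1_DM_-]\leq2/\eta$. Finally, $uv=0$ and $K\leq2L$, so \eqref{gamma} and \eqref{budget} give
$$
\E M^2=\E\Big[\sum_{s\in\omega}u_s^2+\int v_s^2\,\d s\Big]\leq\frac K\gamma\leq18L^2.
$$
Thus $\E[\1_{\{X\notin B\}}|M|]\leq\sqrt{18}\,L\eta^{-2}$. As $L\eta^{-3}+\sqrt2+2+\sqrt{18}\,L/\eta\leq6$, we obtain \eqref{detect}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dev}]
Take $\Lambda=\Lambda(\eta)$, and assume first that $g\Pi$ has finite moments of all orders. If $\ell\leq L$, Lemmas \ref{lem-var} and \ref{lem-mart} apply with $V_+=K/\gamma\leq18\ell L$ and $V_-=8K\leq16L$. They give
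$$
(L-\log2)\,\eta\,\Pi(g>\eta)\leq6\sqrt{\beta\ell L}+4\sqrt{\beta L}+6.
$$
Hence $\eta\,\Pi(g>\eta)\leq C\sqrt{\beta\ell/L}$. If $\ell>L$, the same bound follows from Markov's inequality. Since $\ell\leq C\log[\beta(e+\Lambda)]$, this is the desired estimate.

For general $g$ and $z\in(0,1)$, let $g_z$ be the density proportional to $z^{x_1+\dots+x_d}g(x)$. Then $g_z\Pi$ has finite moments of all orders. Apart from a common positive factor, passing from $g$ to $g_z$ multiplies the left side of \eqref{slc} by $z^{\pm2}$ and the right side by $z^{\pm1}$. So $g_z$ is $(\beta/z)$-semi-log-convex. As $z\uparrow1$, we have $g_z\to g$ pointwise, and Fatou's lemma finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm-order}}

We begin by reducing to finite systems. For a finite set $J\subset\I$, let $\Lambda^J$ and $\Psi_t^J$ refer to the subsystem indexed by $J$. Then
\begin{equation}\label{finite}
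\Lambda(\eta)=\sup_J\Lambda^J(\eta),\qquad\Psi_t(\eta)=\sup_J\Psi_t^J(\eta).
\end{equation}
The first identity follows from the definition. For the second, every density is an $L^1$ limit of densities depending on finitely many coordinates, $A_t$ is a contraction of $L^1$, and $g\mapsto\Pi(g>\theta)$ is lower semicontinuous on $L^1$. By letting $J$ increase to $\I$, we may therefore assume in this section that $\I$ is finite. We keep the notation $L=\log\eta\geq1$.

For the lower bound we use two observations. First, \eqref{mehler} shows that $A_t$ maps $z^{x_i}$ to a positive multiple of $(q+pz)^{x_i}$. So every density that is a finite positive combination of functions $\prod_ib_i^{x_i}$ with $b_i\geq1$ has the form $A_tf$ for a density $f$, whatever the value of $t$. Second, if $g=A_tf$, $\nu=g\Pi$ and $E$ is a non-empty set, then
\begin{equation}\label{test}
\sup_Eg\leq e^2\inf_Eg\ \text{ and }\ \inf_Eg\geq2\eta\quad\Longrightarrow\quad\Psi_t(\eta)\geq\frac{\nu(E)}{2e^2}.
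\end{equation}
To see this, take $\theta=\frac12\inf_Eg$ in the definition of $\Psi_t$.

The first construction uses one queue.

\begin{lemma}\label{lem-one}
We have $\Psi_t(\eta)\geq c\min\big\{1,\sqrt{\log(e+L/\rho_*)/L}\big\}$.
\end{lemma}

\begin{proof}
Consider a queue of intensity $\rho=\rho_*$. Let $a>\rho$ solve $a\log(a/\rho)-a+\rho=2L$. If $a<1$, the density $g=\pi_1/\pi_\rho$ has $g(1)\geq e^{2L}\geq2\eta$, and \eqref{test} with $E=\{1\}$ gives $\Psi_t(\eta)\geq c$.

Suppose that $a\geq1$, and put $y=\log(a/\rho)$. Take
$$
g(n)=\frac{\pi_a(n)}{\pi_\rho(n)}=e^{2L+(n-a)y},\qquad E=\big\{n:\ 0\leq n-\lceil a\rceil\leq\min\{\sqrt a,1/y\}\big\}.
$$
The hypotheses of \eqref{test} hold. By Stirling's formula, each point of $E$ has $\pi_a$-mass at least $c/\sqrt a$. The identity $2L=a(y-1+e^{-y})$ shows that $L\asymp a\min\{y,y^2\}$ and $L/\rho\leq ye^y$.

If $y\leq1$, then $\pi_a(E)\geq c\min\{1,1/(y\sqrt a)\}\geq c/\sqrt L$ and $\log(e+L/\rho)\leq C$. If $y>1$, then $\pi_a(E)\geq c/\sqrt a\geq c\sqrt{y/L}$ and $\log(e+L/\rho)\leq Cy$. The lemma follows in both cases.
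\end{proof}

The second construction uses many queues. It gives a density whose logarithm is determined, up to a bounded error, by the number of queues that sit at a prescribed high level.

\begin{lemma}\label{lem-many}
There is a universal constant $C_0$ such that, if $b=\Lambda(\eta)^{1/6}$ satisfies $b\geq\max\{C_0L^2,L/\rho_*\}$, then $\Psi_t(\eta)\geq cR(\eta)$.
\end{lemma}

\begin{proof}
We take $C_0$ large; the constants $c,C$ below do not depend on it.

(1) Write $\Lambda=\Lambda(\eta)=b^6$, $j_i=\lceil b^5\rho_i\rceil$ and $\alpha_i=\pi_{\rho_i}(j_i)$. Since $b^5\rho_i\geq1$, we have $b^5\leq j_i/\rho_i\leq2b^5$. Therefore $\alpha_i\leq b^{-5}$ and
\begin{equation}\label{ratios}
\pi_{\rho_i}(j_i+k)\leq\alpha_ib^{-5k},\qquad\pi_{\rho_i}(j_i-k)\leq\alpha_i(2b^5)^k,\quad k\geq0.
\end{equation}
Moreover,
$$
\alpha_i\geq e^{-\rho_i}(\rho_i/j_i)^{j_i}\geq\exp\big(-\rho_i[1+2b^5\log(2b^5)]\big)\geq e^{-\Lambda\rho_i/2}.
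$$
The system is finite, so $\sum_ie^{-\Lambda\rho_i}=e^{-L}$. Together with $\Lambda\rho_*\geq2L$, this gives $\sum_i\alpha_i\geq1$.

Let $m=32+4L/\log b$. Then $m\leq36L$ and $m+1\leq b$. Since $b^2\alpha_i\leq1$ for each $i$, we can choose $J\subset\I$ with
$$
m\leq b^2\sum_{i\in J}\alpha_i\leq m+1.
$$
Define
$$
\phi_i(n)=b^{4(n-j_i)+2},\qquad z_i=1+\int\phi_i\,\d\pi_{\rho_i},\qquad g(x)=\prod_{i\in J}\frac{1+\phi_i(x_i)}{z_i}.
$$
Then $g=A_tf$ for a density $f$. By \eqref{ratios}, $1\leq z_i\leq1+b^{-2}+2b^2\alpha_i\leq2$.

(2) Under $\nu=g\Pi$ the coordinates are independent. Put
$$
W=\sum_{i\in J}\1_{\{x_i=j_i\}},\qquad D=\sum_{i\in J}\1_{\{x_i<j_i\}}\log(1+\phi_i(x_i)).
$$
By \eqref{ratios},
\begin{align*}
\nu(x_i>j_i\text{ for some }i\in J)&\leq\sum_{i\in J}\sum_{k\geq1}2b^{4k+2}\alpha_ib^{-5k}\leq\frac{Cm}{b},\\
{\rm Var}_\nu(D)&\leq\sum_{i\in J}\sum_{k\geq1}2b^{4-8k}\alpha_i(2b^5)^k\leq\frac{Cm}{b}.
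\end{align*}
The variable $W$ is a sum of independent Bernoulli variables. Its mean $\bar m=\sum_{i\in J}(1+b^2)\alpha_i/z_i$ lies in $[m/2,2m]$, so $\bar m\geq16$. Chebyshev's inequality gives $\nu(|W-\bar m|\leq2\sqrt{\bar m})\geq3/4$. Hence some integer $k\geq m/4$ satisfies $\nu(W=k)\geq c/\sqrt m$.

Since $m^{3/2}/b\leq C/C_0$, for large $C_0$ the event
$$
E=\Big\{W=k,\ \ x_i\leq j_i\text{ for all }i\in J,\ \ \Big|D-\int D\,\d\nu\Big|\leq1\Big\}
$$
still satisfies $\nu(E)\geq c/\sqrt m$.

(3) On $E$ we have $\log g=k\log(1+b^2)+D-\sum_{i\in J}\log z_i$. Thus $\sup_Eg\leq e^2\inf_Eg$. On the other hand,
$$
\Pi(E)\leq\Big(\sum_{i\in J}\alpha_i\Big)^k\leq b^{-m/4}=\frac{1}{b^8\eta}.
$$
Therefore $\inf_Eg\geq e^{-2}\nu(E)/\Pi(E)\geq cb^7\eta\geq2\eta$. By \eqref{test},
$$
\Psi_t(\eta)\geq\frac{c}{\sqrt m}\geq c\min\Big\{1,\sqrt{\frac{\log b}{L}}\Big\}\geq cR(\eta).\qedhere
$$
\end{proof}

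\begin{proof}[Proof of Theorem \ref{thm-order}]
For $r\geq1$ we have $\Lambda(\eta^r)\leq r\Lambda(\eta)$, because $\sum_ie^{-rs\rho_i}\leq(\sum_ie^{-s\rho_i})^r$. Since $\log(e+r\Lambda)\leq r\log(e+\Lambda)$, the function $R$ is non-increasing. The upper bound in \eqref{order} now follows from Theorems \ref{thm-slc} and \ref{thm-dev} with $\beta=1/q$, together with $\Psi_t\leq1$.

If the hypothesis of Lemma \ref{lem-many} holds, that lemma gives the lower bound. If it fails, then, using $e+L\leq(e+\rho_*)(e+L/\rho_*)$,
$$
\log(e+\Lambda(\eta))\leq C\log(e+L)+C\log(e+L/\rho_*)\leq C\log(e+\rho_*)\log(e+L/\rho_*).
$$
The lower bound then follows from Lemma \ref{lem-one}. The last assertion is the case $\Lambda(\eta)=\rho^{-1}\log(d\eta)$.
\end{proof}

\section{Proof of Theorem \ref{thm-sharp}}

To obtain the exact constant, we replace the Cauchy--Schwarz bound on $J_+$ in Section 3 by a normal approximation, proved by Lindeberg's method. Below, $C_p$ denotes a constant depending only on $p$.

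\begin{lemma}\label{lem-clt}
In the setting of Section 3, let $g=A_tf$ for a finitely supported density $f$. Suppose that $0\leq u\leq\ell$ and $\sum_{s\in\omega}u_s^2\leq V$ for every $\omega$, where $V\geq\ell^2$. Then
$$
J_+\leq\sqrt{\frac{V}{2\pi q}}+C_p(\ell V)^{1/3}.
$$
\end{lemma}

\begin{proof}
(1) Under the probability $G\,\d\P$, the vector $X$ has law $g\Pi$, and given $X$ the points are placed independently and uniformly in their intervals. By the proof of Theorem \ref{thm-slc}, $g\Pi$ is the law of the $p$-thinning of a vector $Y'$. So we can sample $\omega$ from $G\,\d\P$ by placing $Y_i'$ uniform points in each $I_i$, and then keeping each point independently with probability $p$.

Condition on the points $s_1<\dots<s_n$ before thinning, and let $\E'$ be the conditional expectation. Let $\varepsilon_k$ be the indicator that $s_k$ is kept. The variable $\xi_k=u_{s_k}(\omega)$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. Changing $\varepsilon_k$ from $1$ to $0$ therefore gives
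$$
\E'[\varepsilon_k\xi_k\varphi(\omega-s_k)]=\frac pq\,\E'[(1-\varepsilon_k)\xi_k\varphi(\omega)].
$$
Consequently,
$$
\E'\sum_{s\in\omega}u_s\big(\varphi(\omega)-\varphi(\omega-s)\big)=\E'[\varphi N_n]\leq\E'(N_n)_+,\qquad N_k=\frac1q\sum_{j\leq k}\xi_j(\varepsilon_j-p).
$$
The average of the left-hand side is $J_+$, so it suffices to bound $\E'(N_n)_+$.

(2) Let $\Phi(x,r)=\E(x+\sqrt r\,\zeta)_+$, where $\zeta$ is standard normal. Then $\partial_x^2\Phi(\cdot,r)$ is the centered normal density of variance $r$, and
$$
\partial_r\Phi=\tfrac12\partial_x^2\Phi,\qquad|\partial_x^3\Phi|\leq Cr^{-1},\qquad|\partial_x^4\Phi|\leq Cr^{-3/2}.
$$
Put $\delta=(\ell V)^{1/3}\geq\ell$ and
$$
r_k=\delta^2+\frac1q\Big(V-\sum_{j\leq k}\varepsilon_j\xi_j^2\Big)\geq\delta^2.
$$
Write $\Delta N=N_k-N_{k-1}$ and $\Delta r=r_k-r_{k-1}$. Taylor's formula at $(N_{k-1},r_{k-1})$ gives
$$
\Phi(N_k,r_k)-\Phi(N_{k-1},r_{k-1})=\partial_x\Phi\,\Delta N+\tfrac12\partial_x^2\Phi\,[(\Delta N)^2+\Delta r]+\mathcal{R}_k,
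$$
where
$$
|\mathcal{R}_k|\leq C\Big(\frac{|\Delta N|^3+|\Delta N||\Delta r|}{\delta^2}+\frac{|\Delta r|^2}{\delta^3}\Big)\leq C_p\frac{\ell\xi_k^2}{\delta^2}.
$$
Given $\varepsilon_1,\dots,\varepsilon_{k-1}$, both $\Delta N$ and $(\Delta N)^2+\Delta r$ have mean zero. Also $\sum_k\E'\xi_k^2=p^{-1}\E'\sum_k\varepsilon_k\xi_k^2\leq V/p$. Summing over $k$ and using $x_+\leq\Phi(x,r)$, we find
$$
\E'(N_n)_+\leq\Phi(0,r_0)+C_p\frac{\ell V}{\delta^2}=\sqrt{\frac{\delta^2+V/q}{2\pi}}+C_p\delta.
$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
If $\sum_ie^{-s\rho_i}=\infty$ for every $s>0$, then $\Lambda\equiv\infty$ and $R\equiv1$. The conclusion follows from \eqref{order}.

Otherwise, by dominated convergence, there is $s_0>0$ with $\sum_ie^{-s_0\rho_i}\leq1/e$. We prove the two inequalities in \eqref{sharp} separately, with $L=\log\eta\to\infty$.

(1) Consider a finite subsystem, a finitely supported density $f$ on it, and $g=A_tf$. By \eqref{mehler}, $g\Pi$ has finite moments of all orders. Section 3 applies with $\beta=1/q$ and $\Lambda=s_0L$. The parameters in \eqref{param} then depend neither on the subsystem nor on $f$, and
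$$
\ell\sim\log L,\qquad\gamma\sim\frac1{2\ell},\qquad K\sim\frac L2,\qquad V:=\frac K\gamma\sim L\log L.
$$
For large $L$ we have $\ell\leq L$ and $V\geq\ell^2$. Take $u,v$ from Lemma \ref{lem-mart}. Bound $J_+$ by Lemma \ref{lem-clt} and $J_-$ by Lemma \ref{lem-var}. Then \eqref{detect} gives
\begin{align*}
(L-\log2)\,\eta\,\Pi(A_tf>\eta)&\leq\sqrt{\frac V{2\pi q}}+C_p(\ell V)^{1/3}+\sqrt{\frac{8K}{q}}+6\\
&=(1+o(1))\sqrt{\frac{L\log L}{2\pi q}}.
\end{align*}
By $L^1$ approximation, as in \eqref{finite}, this bound extends to every density on the whole system. Since $(\log L)/L$ is eventually decreasing, taking the supremum over all levels above $\eta$ yields
$$
\Psi_t(\eta)\leq(1+o(1))\sqrt{\frac{\log L}{2\pi qL}}.
$$

(2) Choose one queue, of intensity $\rho$. Let $k_n=\lfloor n/p\rfloor$. For each fixed $j$, the de Moivre--Laplace theorem gives $\sqrt{2\pi qn}\,\mathcal{B}(k_n,p)(n-j)\to1$. By \eqref{mehler} and Fatou's lemma,
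$$
G_{k_n}(n)\geq\frac{1-o(1)}{\sqrt{2\pi qn}}.
$$
The density $f_n=\1_{\{k_n\}}/\pi_\rho(k_n)$ satisfies $A_tf_n(n)=\theta_n$, where $\theta_n=G_{k_n}(n)/\pi_\rho(n)$. By Stirling's formula, $\log\theta_n\sim n\log n$.

Let $n$ be the least integer with $\theta_n>\eta$. Then $\log\theta_{n-1}\leq L<\log\theta_n$ for large $\eta$, so $n\sim L/\log L$. Letting $\theta\uparrow\theta_n$ in the definition of $\Psi_t$, we obtain
$$
\Psi_t(\eta)\geq\theta_n\pi_\rho(n)=G_{k_n}(n)\geq(1-o(1))\sqrt{\frac{\log L}{2\pi qL}}.
$$
Together with (1), this proves \eqref{sharp}.
\end{proof}

\end{document}
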